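\documentclass{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{assumption}[proposition]{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\hr}{\hat\rho}

\title{A Sharp Sample Size Criterion for Direct Loss Minimization\\ in Sparse Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper determines how many samples biased Monte Carlo (bMC) gradient descent needs for direct loss minimization in sparse Gaussian processes. For step sizes of order $1/t$, Wei, Sheth and Khardon proved convergence with order $t^2\log t$ samples in step $t$, assuming that all predictive likelihoods stay bounded away from zero during the run. For five of their six likelihoods we show that order $\sqrt{\log t}$ samples give convergence with probability 1, with no assumption on the run and no projection, clipping or smoothing. This follows from an exact criterion. For Robbins--Monro step sizes $\gamma_t$ below an explicit constant and nondecreasing sample sizes $L_t$, bMC converges for all bounded unimodal likelihoods with bounded second log-derivative if and only if $\sum_t\gamma_t\exp(-\theta\sum_{s\le t}\gamma_s/L_s^2)=\infty$ for every $\theta>0$. For the sixth likelihood, Poisson with exponential rate, the sharp order in whitened coordinates is $\log t$. Below these thresholds there are models on which the posterior variance diverges with positive probability, even if $L_t\to\infty$.
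\end{abstract}

\section{Introduction}

An approximate posterior $q$ is often used only to make predictions, and it is then natural to choose it by the loss of those predictions. For log loss this gives the \emph{direct loss minimization} (DLM) objective
\[
\sum_i-\log\E_{q(f_i)}[p(y_i|f_i)]+\beta\,d_{KL}(q\,\|\,p).
\]
Because the logarithm is outside the expectation, the gradient contains ratios of expectations. The bMC method replaces numerator and denominator by averages over $L$ samples. The resulting gradient is biased, and the basic question is how fast $L$ must grow for gradient descent to converge.

\citet[Corollary 5]{wei} gave a sufficient condition for sparse Gaussian processes (sGP). With step sizes $\gamma_t$ and $n$ examples, they use at least order $\gamma_t^{-2}\log(nt)$ samples per example in step $t$ and obtain convergence with high probability. A smoothed variant converges with probability 1. Both results assume that every predictive likelihood exceeds some $\zeta>0$ at every iterate, and the required sample size depends on the unknown expectations themselves. General results on biased stochastic gradients allow fewer samples, but they assume that the iterates are bounded, or that the bias is controlled uniformly over the parameter space \citep{tadic,surendran}. We will see that both can fail for bMC.

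We give a necessary and sufficient condition for the unmodified algorithm. The mechanism behind it is easy to describe. If $q(f_i)$ has a large variance $v$, the sample nearest to the peak of the likelihood misses it by about $\sqrt v/L$. For a Gaussian likelihood, bMC responds by increasing the variance at rate $v/L^2$, while the regularizer decreases it only at a constant rate. The variance can therefore outrun a growing sample size. We show that this is the only obstruction for a broad class of likelihoods, in any dimension. The threshold is $L_t\asymp(\gamma_1+\dots+\gamma_t)^{1/2}$. Table~\ref{tab} lists the consequences.

In short, the paper removes the assumption on the trajectory, reduces the sample size to its optimal order, and proves convergence with probability 1, also with mini-batches. It also gives a finite-time bound, which \citet{wei} left as future work.

\begin{table}[t]
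\centering
\caption{Order of the number of samples per example in step $t$. The last two rows are sharp for their model classes.}
\label{tab}
\smallskip
\begin{tabular}{lccc}
\toprule
& Assumes $\zeta$ & $\gamma_t\propto1/t$ & $\gamma_t\propto t^{-p}$, $\frac12<p<1$\\
\midrule
\citet{wei} & yes & $t^2\log t$ & $t^{2p}\log t$\\
Regular models (Theorem~\ref{main}) & no & $\sqrt{\log t}$ & $t^{(1-p)/2}$\\
Whitened Poisson models (Theorem~\ref{poisson}) & no & $\log t$ & $t^{(1-p)/2}$\\
\bottomrule
\end{tabular}
\end{table}

\section{DLM and bMC for Sparse GP}

We use the setting of \citet{wei}. The $M$ inducing values have prior $\mathcal N(0,K)$, $K\succ0$, and approximate posterior $\mathcal N(m,V)$. The parameter $r=(m,V)$ ranges over $\D=\{(m,V):V\succ0\}$. Norms are Euclidean or Frobenius unless marked. The marginal $q(f_i)$ is $\mathcal N(\mu_i,v_i)$, where
\[
\mu_i=a_{i,1}^\top m+b_{i,1},\qquad v_i=a_{i,2}^\top Va_{i,2}+b_{i,2},\qquad b_{i,2}\ge0,\quad(a_{i,2},b_{i,2})\ne0 .
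\]
In sGP, $K=K_{uu}$ and $a_{i,1}=a_{i,2}=K_{uu}^{-1}K_{ui}$. We call a model \emph{whitened} if $K=I$ and $a_{i,1}=a_{i,2}$ for all $i$. Every sGP takes this form after the usual change of variables $u\mapsto K_{uu}^{-1/2}u$.

Write $\phi_i(f)=p(y_i|f)$, $Z_i=\E_{q(f_i)}\phi_i$ and $\lambda=\beta/n>0$. The objective is
\[
h(r)=-\frac1n\sum_i\log Z_i+\lambda\,d_{KL}\big(\mathcal N(m,V)\,\|\,\mathcal N(0,K)\big).
\]
Its gradient involves the ratios $\rho_{i,k}$ below, which bMC estimates in step $t$ from $L_t$ fresh independent samples $f_{i,j}\sim q(f_i)$:
\[
\rho_{i,k}=\frac{\E_{q(f_i)}\phi_i^{(k)}}{Z_i},\qquad
\hr_{i,k}=\frac{\sum_j\phi_i^{(k)}(f_{i,j})}{\sum_j\phi_i(f_{i,j})},\qquad k=1,2 .
\]
From a fixed $r_1\in\D$, the iteration is
\begin{align}
m_{t+1}&=m_t+\gamma_t\Big(\sum_i\omega_{t,i}\,\hr_{i,1}\,a_{i,1}-\lambda K^{-1}m_t\Big),\label{upm}\\
V_{t+1}&=V_t+\frac{\gamma_t}2\Big(\sum_i\omega_{t,i}\,\hr_{i,2}\,a_{i,2}a_{i,2}^\top-\lambda K^{-1}+\lambda V_t^{-1}\Big).\label{upV}
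\end{align}
\citet{wei} analyze $\omega_{t,i}=1/n$, for which replacing $\hr$ by $\rho$ gives the direction $-\nabla h(r_t)$. To include mini-batches, we allow nonnegative random weights that sum to 1, have means $1/n$, and are independent of the past and of the samples.

The sequences $\gamma_t>0$ and $L_t\ge1$ are deterministic. Except in Section~\ref{sec:finite}, we assume $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$. Define
\[
\Gamma_t=\sum_{s\le t}\gamma_s,\qquad x_t=\frac{\gamma_t}{L_t^2},\qquad S_t=\sum_{s\le t}x_s,\qquad
\Sigma(\theta)=\sum_{t\ge1}\gamma_te^{-\theta S_t}.
\]
We say that a run \emph{converges} if it stays in a compact subset of $\D$, $h(r_t)$ has a limit, $\nabla h(r_t)\to0$, and
\begin{equation}
\sum_{t\le T}\gamma_t\|\nabla h(r_t)\|^2=O(1+S_T).\label{rate}
\end{equation}
The compact set and the implied constant may depend on the run. A run \emph{diverges} if $h(r_t)\to\infty$. We write $\F_t$ for the history before step $t$, $\E_t$ for expectation given $\F_t$, and $\E[X;A]=\E[X1_A]$. Positive constants $c,C$ may change from line to line and never depend on $t$ or on the sample size.

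\section{Convergence with Few Samples}

The basic condition on the likelihood is that of \citet{wei}, with positivity added so that $\hr$ is always defined.

\begin{assumption}\label{ass}
Each $\phi_i$ is positive and $C^2$, and $\phi_i,\phi_i',\phi_i''$ are bounded.
\end{assumption}

Scaling $\phi_i$ changes neither the iteration nor $\nabla h$, so we take $\phi_i\le1$ and put $\ell_i=-\log\phi_i\ge0$. Then $h\ge\lambda d_{KL}$, so the sublevel sets of $h$ are compact subsets of $\D$. Also $h$ is real analytic, because the Gaussian average of a bounded function is analytic in $(\mu,v)$.

The next proposition reduces convergence to recurrence. It is a version of a classical principle \citep{kushner,benaim,andrieu}, and is proved in Appendix~\ref{app:local}.

\begin{proposition}\label{local}
Suppose Assumption~\ref{ass} holds and $L_t\to\infty$. Let $\xi_t$ be $\F_{t+1}$-measurable, and suppose that for each compact $\K\subset\D$ we have $\E_t\|\xi_t\|^2\le C_\K$ and $\|\E_t\xi_t\|\le C_\K/L_t$ on $\{r_t\in\K\}$. Then almost every run with the following properties converges: it stays in $\D$, it satisfies $r_{t+1}=r_t+\gamma_t(-\nabla h(r_t)+\xi_t)$ for all large $t$, and it visits some compact subset of $\D$ infinitely often.
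\end{proposition}

Recurrence depends on the tails of the likelihood. Call a positive, bounded, $C^2$ likelihood \emph{regular} if it is unimodal or monotone and $|\ell''|\le\Lambda$ for some $\Lambda>0$. A model is regular if all its likelihoods are. The \emph{Poisson likelihood} will mean the one with rate $e^f$, that is, $\ell(f)=e^f-yf+\log y!$. It is unimodal or monotone, but not regular. Together these cover the six likelihoods considered by \citet{wei}, as Appendix~\ref{app:lik} verifies.

\begin{proposition}\label{lik}
The logistic, probit, Gaussian, Student's $t$ and softplus-rate Poisson likelihoods are regular. Regular and Poisson likelihoods satisfy Assumption~\ref{ass} and
\begin{equation}
|\ell''|\le\tfrac12\ell'^2+c_0,\qquad|\ell'|\le C(1+\ell),\qquad\phi'^2+\phi''^2\le C\phi,\label{basic}
\end{equation}
with $c_0=\Lambda$ and $c_0=y+\frac12$ respectively. Regular likelihoods also satisfy $\ell'^2\le2\Lambda\ell$ and $\ell(f)\le C(1+f^2)$.
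\end{proposition}

Take the largest $c_0$ over the examples. We call the steps \emph{admissible} if
\[
\gamma_t\le\lambda/H^2\ \text{ for all }t,\qquad\text{where } H=c_0\max_i\|a_{i,2}\|^2+\lambda\|K^{-1}\|_{\rm op}.
\]
This cap will keep $V_t$ positive definite. Our main result is the following.

\begin{theorem}\label{main}
(a) For each regular model and initial point there is a $\theta>0$ such that bMC converges with probability 1 whenever the steps are admissible, $L_t\to\infty$ and $\Sigma(\theta)=\infty$.

(b) Suppose $\Sigma(\theta)<\infty$ for some $\theta>0$. Then there is an sGP with $n=M=1$ and Gaussian likelihood, for which the steps are admissible, on which bMC diverges with positive probability from every initial point.

(c) Let $L_t$ be nondecreasing. Then bMC converges with probability 1, from every initial point and on every regular model for which the steps are admissible, if and only if $\Sigma(\theta)=\infty$ for all $\theta>0$.
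\end{theorem}

Part (c) follows from (a) and (b), since bounded $L_t$ gives $S_t\ge c\Gamma_t$ and hence $\Sigma(1)<\infty$. To interpret the criterion, note that $\sum_{s\le t}\gamma_s/\Gamma_s=\log\Gamma_t+O(1)$.
\begin{itemize}
\item If $L_t^2\ge\theta\Gamma_t$ for large $t$, then $\Sigma(\theta)\ge c\sum\gamma_t/\Gamma_t=\infty$. So any schedule with $L_t/\sqrt{\Gamma_t}\to\infty$ works on all regular models, and \eqref{rate} gives $\min_{t\le T}\|\nabla h(r_t)\|^2=O(\Gamma_T^{-1}\log\Gamma_T)$.
\item If $L_t^2\le A\Gamma_t$ for large $t$, then $\Sigma(2A)\le C\sum\gamma_t/\Gamma_t^2<\infty$. So every schedule with $L_t=O(\sqrt{\Gamma_t})$ fails on some regular model.
\end{itemize}
The Poisson likelihood has a second source of instability and a second threshold.

\begin{theorem}\label{poisson}
(a) For each whitened model with Poisson likelihoods and each initial point there is a $\theta>0$ such that bMC converges with probability 1 whenever the steps are admissible, $\Sigma(\theta)=\infty$, and $L_t\ge\theta\log t$ for large $t$.

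(b) There are such a model and a constant $c>0$ with the following property. For admissible steps, bMC diverges with positive probability from some initial point if $L_t\le c\sqrt{\Gamma_t}$ for large $t$, or if $\gamma_t=\gamma/t$ and $L_t\le c\log t$ for large $t$.
\end{theorem}

For all other models we keep the hypothesis on $\zeta$ and show that logarithmically many samples suffice.

\begin{theorem}\label{conditional}
Suppose Assumption~\ref{ass} holds, $\zeta>0$ and $\sum_te^{-\zeta L_t/8}<\infty$. Then bMC converges almost surely on the event that $\inf_t\lambda_{\min}(V_t)>0$ and $Z_i(r_t)\ge\zeta$ for all $i,t$.
\end{theorem}

The condition on $V_t$ is implicit in \citet{wei}, whose proof needs a Lipschitz gradient for an objective containing $\log\det V$. Their sample sizes are at least $1/(2\gamma_t^2)$, which makes the series in Theorem~\ref{conditional} finite. Our error bounds decrease with the sample size, so all three sufficient conditions remain valid if step $t$ uses an $\F_t$-measurable number of samples that is at least $L_t$.

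\subsection{Bounds on the estimator}

Fix one example and drop its index. Let $f_1,\dots,f_L\sim\mathcal N(\mu,v)$ be independent, and put
\[
\hat Z=\frac1L\sum_j\phi(f_j),\qquad w_j=\frac{\phi(f_j)}{L\hat Z},\qquad Y=\sum_jw_j\ell'(f_j)^2,\qquad G=\{\hat Z\ge Z/2\}.
\]
We have $\hr_1=-\sum_jw_j\ell'(f_j)$ and $\hr_2=\sum_jw_j(\ell'^2-\ell'')(f_j)$. For regular and Poisson likelihoods, \eqref{basic} therefore gives
\begin{equation}
\hr_1^2\le Y,\qquad\tfrac12Y-c_0\le\hr_2\le\tfrac32Y+c_0.\label{Y}
\end{equation}
Since $\phi=e^{-\ell}$, Chebyshev's sum inequality shows that for any nondecreasing $g$ and nonempty index set $J$,
\begin{equation}
\frac{\sum_{j\in J}\phi(f_j)\,g(\ell(f_j))}{\sum_{j\in J}\phi(f_j)}\le\frac1{|J|}\sum_{j\in J}g(\ell(f_j)).\label{cheb}
\end{equation}
The first lemma contains the familiar $O(1/L)$ bounds for self-normalized estimators \citep[cf.][]{agapiou}.

\begin{lemma}\label{ratio}
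Under Assumption~\ref{ass}, let $\Delta=\phi^{(k)}-\rho_k\phi$ for $k\in\{1,2\}$. Then
\begin{equation}
P(G^c)\le e^{-LZ/8},\qquad\E[(\hr_k-\rho_k)^2;G]\le\frac{4\,\E\Delta^2}{LZ^2}.\label{good}
\end{equation}
If $Z\ge\zeta$, then $\E[(\hr_k-\rho_k)^2;G]+|\E[\hr_k-\rho_k;G]|\le C_\zeta/L$. For regular and Poisson likelihoods this $O(1/L)$ bound also holds without the restriction to $G$, uniformly for $(\mu,v)$ in compact subsets of $\mathbb R\times(0,\infty)$.
\end{lemma}

\begin{proof}
The first inequality is the multiplicative Chernoff bound. The sample average $\hat\Delta$ of $\Delta$ has mean zero, and
\[
\hr_k-\rho_k=\frac{\hat\Delta}{\hat Z}=\frac{\hat\Delta}Z+(\hr_k-\rho_k)\frac{Z-\hat Z}Z .
\]
The first equality completes \eqref{good}. If $Z\ge\zeta$, then $\Delta$ is bounded, so $|\E[\hat\Delta;G]|=|\E[\hat\Delta;G^c]|\le C_\zeta e^{-L\zeta/8}$. The last term in the display contributes $O(1/L)$ on $G$ by Cauchy--Schwarz.

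For the final claim, \eqref{basic} and \eqref{cheb} give $Y\le\frac CL\sum_j(1+\ell(f_j))^2$. On compact sets, $\E Y^4$ is thus bounded uniformly in $L$, and $Z$ is bounded below. By \eqref{Y} and Cauchy--Schwarz, $G^c$ contributes at most $Ce^{-cL}$.
\end{proof}

The next lemma is the main estimate. It holds for arbitrarily large variance, including the case in which all samples are likely to miss the peak of $\phi$. For a regular likelihood let $Q$ be the sure event. For a Poisson likelihood let $Q$ be the event that at least two samples are nonpositive.

\begin{lemma}\label{wide}
Fix $z,v_0>0$, and suppose $v\ge v_0$ and $|\mu|\le z\sqrt v$. Under Assumption~\ref{ass}, $Z\ge c/\sqrt v$ and $|\rho_2|\le C/\sqrt v$. If the likelihood is regular or Poisson, $L\ge4$ and $N=L/\sqrt v$, then
\[
P(Q^c)\le Ce^{-cL},\qquad\E\big[|\hr_2-\rho_2|;Q\big]\le C\big(N^{-1/2}+N^{-2}\big).
\]
The constants depend only on $\phi,z,v_0$.
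\end{lemma}

\begin{proof}
The density of a sample is at most $1/\sqrt v$ everywhere and at least $c/\sqrt v$ on $[-\sqrt v,0]$. Integrating $\phi$ over $[-\sqrt{v_0},0]$ gives $Z\ge c/\sqrt v$. With $\epsilon=(f-\mu)/\sqrt v$, integration by parts gives $|\E\phi''|=|\E[\phi(f)(\epsilon^2-1)]|/v\le2/v$, which bounds $\rho_2$. Also $P(Q^c)\le L(1-c)^{L-1}$.

By \eqref{basic}, $\E\Delta^2\le CZ$ for $k=2$. Hence \eqref{good} gives $\E[|\hr_2-\rho_2|;G]\le CN^{-1/2}$ and $P(G^c)\le e^{-cN}\le CN^{-1/2}$. By \eqref{Y} it remains to bound $\E[Y;Q\cap G^c]$.

Call a point \emph{eligible} if the likelihood is regular, or if it is Poisson and the point is nonpositive. We claim that for eligible $x$,
\begin{equation}
\int\ell'(f)^2\min\{1,\phi(f)/\phi(x)\}\,df\le C(1+|x|)^3.\label{integral}
\end{equation}
On each of the at most two monotone branches of $\ell$, bound one factor $|\ell'|$ by Proposition~\ref{lik} and use the other to substitute $u=\ell(f)$. In the regular case the integral is at most
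\[
2\int_0^\infty\sqrt{2\Lambda u}\,\min\{1,e^{\ell(x)-u}\}\,du\le C(1+\ell(x))^{3/2},
\]
and $\ell(x)\le C(1+x^2)$. In the Poisson case $C(1+u)$ replaces $\sqrt{2\Lambda u}$, which gives $C(1+\ell(x))^2$, and $\ell(x)\le C(1+|x|)$ for $x\le0$. This proves \eqref{integral}.

Let $X$ be the eligible sample nearest to zero among $f_2,\dots,f_L$, with $X=0$ if there is none. For $0<u\le1$, the event $|X|>u\sqrt v$ requires that none of these samples lie in $[-u\sqrt v,0]$, so its probability is at most $e^{-cu(L-1)}$. For $u>1$ it requires one sample of modulus above $u\sqrt v$ and no other in $[-\sqrt v,0]$, so its probability is at most $L(1-c)^{L-2}P(|f_1|>u\sqrt v)$. Integrating these tails and using $\E(f_1/\sqrt v)^6\le C$ gives
\[
\E X^6\le Cv^3L^{-6}=CN^{-6}.
\]

The event $F=\{\sum_{j\ge2}\phi(f_j)<LZ/2\}$ contains $G^c$. Since $L/2\le\frac23(L-1)$, the Chernoff bound gives $P(F)\le e^{-(L-1)Z/18}\le e^{-cN}$. On $Q$, the point $X$ is one of the samples, so $w_1\le\min\{1,\phi(f_1)/\phi(X)\}$. The pair $(X,1_F)$ is independent of $f_1$. Using exchangeability, integrating out $f_1$ by \eqref{integral}, and applying Cauchy--Schwarz, we get
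\[
\E[Y;Q\cap G^c]=L\,\E[w_1\ell'(f_1)^2;Q\cap G^c]\le CN\,\E[(1+|X|)^3;F]\le C(N+N^{-2})e^{-cN}.
\]
This is at most $C(N^{-1/2}+N^{-2})$.
\end{proof}

For regular likelihoods we also need bounds that hold for every mean.

\begin{lemma}\label{mean}
Let the likelihood be regular, $v\ge v_0$, $L\ge4$ and $\eta>0$. For all $\mu$,
\[
\E Y\le C(1+\mu^2+v/L^2),\qquad\mu\,\E\hr_1\le\eta\mu^2+C_\eta(1+v/L^2).
\]
\end{lemma}

\begin{proof}
If $|\mu|\le z\sqrt v$, then Lemma~\ref{wide} and \eqref{Y} give
\begin{equation}
(\E\hr_1)^2\le\E Y\le2\E\hr_2+2c_0\le C_z(1+v/L^2).\label{central}
\end{equation}
If $|\mu|>\sqrt v$, then \eqref{cheb} gives $\E Y\le2\Lambda\E\ell(f_1)\le C(1+\mu^2)$. Together with \eqref{central} for $z=1$, this proves the first claim.

For the second claim we may assume $\mu\ge0$, by reflection. If $f\ge0$ and $\ell'(f)<0$, unimodality or monotonicity implies $\ell(f)\le\ell(0)$. Thus $-\ell'(f)\le\sqrt{2\Lambda\ell(0)}$ for all $f\ge0$. Let $J$ index the negative samples. Applying \eqref{cheb} with $g(u)=\sqrt{2\Lambda u}$ gives
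\[
\hr_1\le C+\frac C{|J|}\sum_{j\in J}(1+|f_j|),
\]
where the last term is absent if $J$ is empty. Given $J$, each of these $|f_j|$ has density proportional to $e^{-x^2/2v}e^{-\mu x/v}$ on $x>0$. The second factor is nonincreasing, so the mean is at most the half-normal mean, which is below $\sqrt v$. Hence $\E\hr_1\le C(1+\sqrt v)$.

For $\mu>z\sqrt v$ this yields $\mu\E\hr_1\le C\mu+C\mu^2/z$, with $C$ independent of $z$. Choose $z=2C/\eta$, use \eqref{central} for $\mu\le z\sqrt v$, and apply Young's inequality in both cases.
\end{proof}

\subsection{Bounds on the iterates}

Two properties hold on every run, whatever samples are drawn. The second says that in whitened coordinates a large jump in the mean comes with a matching jump in the variance.

\begin{lemma}\label{path}
Suppose the likelihoods are regular or Poisson and the steps are admissible. Then $V_t\succeq\nu I$ for all $t$, where $\nu=\min\{\lambda_{\min}(V_1),\lambda/H\}$. If the model is whitened, then also $m_tm_t^\top\preceq CV_t$, with $C$ depending only on the model and $r_1$.
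\end{lemma}

\begin{proof}
By \eqref{Y}, $V_{t+1}\succeq V_t+\frac{\gamma_t}2(\lambda V_t^{-1}-HI)$. An eigenvalue $x$ of $V_t$ corresponds to the eigenvalue $x+\frac{\gamma_tH}{2x}(\lambda/H-x)$ of the right side. This is at least $x$ if $x\le\lambda/H$. Otherwise it is a convex combination of $x$ and $\lambda/H$. The first claim follows by induction.

In the whitened case $H\ge\lambda$, so $\gamma_t\lambda\le1$. Put $g=\sum_i\omega_{t,i}\hr_{i,1}a_{i,1}$ and $U_t=V_t+(H/\lambda)I$. By convexity, $gg^\top\preceq\sum_i\omega_{t,i}\hr_{i,1}^2a_{i,1}a_{i,1}^\top$. Since $\hr_{i,2}\ge\frac12\hr_{i,1}^2-c_0$ and $HI\preceq\lambda U_t$,
\[
U_{t+1}\succeq U_t-\tfrac{\gamma_t}2HI+\tfrac{\gamma_t}4gg^\top\succeq(1-\gamma_t\lambda)U_t+\tfrac{\gamma_t}4gg^\top .
\]
On the other hand, $m_{t+1}$ is a convex combination of $m_t$ and $g/\lambda$, so
\[
m_{t+1}m_{t+1}^\top\preceq(1-\gamma_t\lambda)m_tm_t^\top+\tfrac{\gamma_t}\lambda gg^\top .
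\]
The inequality $m_tm_t^\top\preceq AU_t$ is therefore preserved for every $A\ge4/\lambda$. Choose such an $A$ for which it holds at $t=1$, and use $U_t\preceq(1+H/(\lambda\nu))V_t$.
\end{proof}

Let $\alpha=\lambda/(4\|K\|_{\rm op})$ and $\mathcal C(z,\nu)=\{r:V\succeq\nu I,\ |\mu_i|\le z\sqrt{v_i}\text{ for all }i\}$. When $V\succeq\nu I$ we have $c\le v_i\le C\|V\|$. Let $Q_t$ be the event that $Q$ holds for all examples in step $t$.

\begin{lemma}\label{drift}
Under Assumption~\ref{ass}, for all $z,\nu>0$ there is an $R$ such that, if $r_t\in\mathcal C(z,\nu)$ and $\|V_t\|\ge R$, then
\begin{equation}
\|V_{t+1}\|\le\|V_t\|-\alpha\gamma_t+C\gamma_t\sum_i|\hr_{i,2}-\rho_{i,2}|,\qquad\|V_t\|\ge\alpha\gamma_t.\label{Vpath}
\end{equation}
If moreover the likelihoods are regular or Poisson and $L_t\ge4$, then
\begin{equation}
\E_t\big[\|V_{t+1}\|;Q_t\big]\le(1+Cx_t)\|V_t\|-\alpha\gamma_t/2.\label{Vdrift}
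\end{equation}
\end{lemma}

\begin{proof}
Let $d$ be the direction $(V_{t+1}-V_t)/\gamma_t$ with $\rho$ in place of $\hr$. Lemma~\ref{wide} gives $\|d\|\le C$ and $|\rho_{i,2}|\,a_{i,2}^\top V_ta_{i,2}\le C\sqrt{v_i}$. Since $\operatorname{tr}(K^{-1}V_t)\ge\|V_t\|/\|K\|_{\rm op}$,
\[
\langle V_t,d\rangle\le C(1+\|V_t\|^{1/2})-2\alpha\|V_t\|.
\]
The steps are bounded, so for large $R$,
\[
\|V_t+\gamma_td\|\le\|V_t\|+\frac{2\gamma_t\langle V_t,d\rangle+\gamma_t^2\|d\|^2}{2\|V_t\|}\le\|V_t\|-\alpha\gamma_t .
\]
The triangle inequality gives \eqref{Vpath}. For \eqref{Vdrift}, apply Lemma~\ref{wide} to each example. Use $N^{-1/2}\le\eta+C_\eta N^{-2}$ with $\eta$ small, and $N^{-2}=v_i/L_t^2\le C\|V_t\|/L_t^2$.
\end{proof}

The series $\Sigma(\theta)$ enters through a Foster-type recurrence test, with the discounting used by \citet{robbins}.

\begin{lemma}\label{recur}
Let $W_t\ge0$ be adapted and finite, $A_t\in\F_t$ and $E_t\in\F_{t+1}$. Suppose that $\theta\ge0$, $\Sigma(\theta)=\infty$, and for all large $t$,
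\[
\E_t[W_{t+1};E_t]\le(1+\theta x_t)W_t-c\gamma_t\quad\text{on }A_t.
\]
Then almost surely $A_t\cap E_t$ fails infinitely often.
\end{lemma}

\begin{proof}
Fix a large $s$ and an integer $k$. For $t\ge s$ let $B_t=\{W_s\le k\}\cap\bigcap_{s\le u<t}(A_u\cap E_u)$, and put $p=P(\bigcap_tB_t)$. The hypothesis gives $\E[W_{t+1};B_{t+1}]\le e^{\theta x_t}\E[W_t;B_t]-cp\gamma_t$. Multiplying by $e^{-\theta S_t}$ and summing yields $cp\sum_{t\ge s}\gamma_te^{-\theta S_t}\le k$. Hence $p=0$. Take a union over $s$ and $k$.
\end{proof}

\subsection{Proofs of convergence}

For Theorems~\ref{main}(a) and~\ref{poisson}(a), put $\xi_t=(r_{t+1}-r_t)/\gamma_t+\nabla h(r_t)$. Lemma~\ref{ratio} verifies the moment conditions of Proposition~\ref{local}, and Lemma~\ref{path} gives $V_t\succeq\nu I$. It therefore suffices to show that a bounded set is visited infinitely often.

\begin{proof}[Proof of Theorem~\ref{main}(a)]
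Let $g_t=(m_{t+1}-m_t)/\gamma_t$ and $\sigma_t=\|V_t\|/L_t^2$, and take $t$ large enough that $L_t\ge4$. By \eqref{Y} and Lemma~\ref{mean},
\begin{equation}
\E_t\|g_t\|^2+\gamma_t^{-1}\E_t\|V_{t+1}-V_t\|\le C(1+\|m_t\|^2+\sigma_t).\label{crude}
\end{equation}
We have $\lambda m_t^\top K^{-1}m_t\ge4\alpha\|m_t\|^2$. Lemma~\ref{mean} with small $\eta$, together with $|\E\hr_1|\le(\E Y)^{1/2}$ and Young's inequality for the terms in $b_{i,1}$, gives
\[
\langle m_t,\E_tg_t\rangle=\frac1n\sum_i(\mu_i-b_{i,1})\E_t\hr_{i,1}-\lambda m_t^\top K^{-1}m_t\le-2\alpha\|m_t\|^2+C_1(1+\sigma_t).
\]
Choose $R_0\ge1$ with $\alpha R_0^2\ge C_1$. Let $\Psi(m)=(\|m\|-R_0)_+^2$ and $\chi_t=1\{\|m_t\|>2R_0\}$. The gradient $\nabla\Psi(m)=2(1-R_0/\|m\|)_+m$ is 2-Lipschitz, and the last display implies
\[
\langle\nabla\Psi(m_t),\E_tg_t\rangle\le-\alpha\chi_t\|m_t\|^2+2C_1\sigma_t .
\]
Bound the second-order term by \eqref{crude} and use $\gamma_t\to0$. For large $t$ this gives
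\begin{equation}
\E_t\Psi(m_{t+1})\le\Psi(m_t)+\gamma_t\big(-\tfrac\alpha2\chi_t\|m_t\|^2+C\sigma_t+C\gamma_t\big).\label{mdrift}
\end{equation}

There are two cases for the covariance. If $\chi_t=1$, then \eqref{crude} gives $\E_t\|V_{t+1}\|\le\|V_t\|+C_2\gamma_t(\|m_t\|^2+\sigma_t)$. If $\chi_t=0$, then $r_t\in\mathcal C(z,\nu)$ for a $z$ determined by the model, $R_0$ and $\nu$. In that case \eqref{Vdrift} applies when $\|V_t\|\ge R$, with $Q_t$ the sure event.

Set $W_t=\|V_t\|+(4C_2/\alpha)\Psi(m_t)$ and note that $\gamma_t\sigma_t\le x_tW_t$. Combining either case with \eqref{mdrift}, we obtain for large $t$
\[
\E_tW_{t+1}\le(1+\theta x_t)W_t-c\gamma_t\quad\text{on }A_t=\{\|m_t\|>2R_0\}\cup\{\|V_t\|\ge R\}.
\]
Here $\theta$ depends only on the model and $\nu$. By Lemma~\ref{recur}, $A_t$ fails infinitely often.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{poisson}(a)]
Lemma~\ref{path} gives $(a_{i,1}^\top m_t)^2\le Cv_i$, so all iterates lie in one set $\mathcal C(z,\nu)$. By Lemma~\ref{wide}, $P(Q_t^c)\le Ce^{-cL_t}$. This is summable if $\theta$ is large, and then almost surely $Q_t$ holds for all large $t$. Take $\theta$ also larger than the constant in \eqref{Vdrift}. Lemma~\ref{recur} with $W_t=\|V_t\|$, $A_t=\{\|V_t\|\ge R\}$ and $E_t=Q_t$ shows that $\|V_t\|<R$ infinitely often. At those times $\|m_t\|^2\le CR$.
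\end{proof}

\begin{proof}[Proof of Theorem~\ref{conditional}]
Stop the algorithm if it leaves $\D$. Let $\Omega_0$ be the event in the statement, and let $G_t$ be the event that $G$ holds for all examples in step $t$. By \eqref{good},
\[
P\big(G_t^c\cap\{\min_iZ_i(r_t)\ge\zeta\}\big)\le ne^{-\zeta L_t/8}.
\]
Thus almost surely on $\Omega_0$, $G_t$ holds for all large $t$. Then $|\hr_{i,1}|\le2\sup|\phi_i'|/\zeta$, so $\|m_{t+1}\|\le(1-4\alpha\gamma_t)\|m_t\|+C\gamma_t$ for large $t$, and $m_t$ is bounded. For some integer $j$ the run therefore stays in
\[
\mathcal B_j=\{r:\|m\|\le j,\ V\succeq I/j,\ \min_iZ_i\ge\zeta\}.
\]
Each $\mathcal B_j$ lies in some $\mathcal C(z,1/j)$. Let $R_j$ be the corresponding radius in Lemma~\ref{drift}. Since $L_t\to\infty$, \eqref{Vpath} and Lemma~\ref{ratio} give $\E_t[\|V_{t+1}\|;G_t]\le\|V_t\|-\alpha\gamma_t/2$ on $\{r_t\in\mathcal B_j,\|V_t\|\ge R_j\}$ for large $t$. Apply Lemma~\ref{recur} with $\theta=0$ for each $j$. It follows that almost every run in $\Omega_0$ visits a compact set infinitely often.

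Define $\xi_t$ as before, but with $\hr_{i,k}$ replaced by $\rho_{i,k}$ whenever $G$ fails for example $i$. On $\Omega_0$ this almost surely alters only finitely many terms. Lemma~\ref{ratio} and Proposition~\ref{local} finish the proof.
\end{proof}

\section{Divergence with Too Few Samples}

This section proves the converse statements. Both use an sGP with $n=M=1$, $a_{1,1}=a_{1,2}=1$ and $b_{1,1}=b_{1,2}=0$, so that the samples have law $\mathcal N(m_t,V_t)$. Since $h\ge\lambda d_{KL}$, it suffices to show that $V_t\to\infty$ with positive probability.

\begin{proof}[Proof of Theorem~\ref{main}(b)]
Take $\ell(f)=\Lambda f^2/2$ with $\Lambda^2=10\theta$, and take $K=\lambda$. Then $H=\Lambda+1$, and the choice $\lambda=H^2\max_t\gamma_t$ makes the steps admissible. Let $\chi_t$ indicate that all samples in step $t$ have modulus at least $\sqrt{V_t}/L_t$. A union bound gives $\E_t\chi_t\ge1-\sqrt{2/\pi}>1/5$, whatever the value of $m_t$. Since $\hr_2\ge\Lambda^2\min_jf_j^2-\Lambda$,
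\[
V_{t+1}\ge(1+5\theta x_t\chi_t)V_t-H\gamma_t/2 .
\]
With $\Pi_t=\prod_{s=2}^t(1+5\theta x_s\chi_s)$, this implies
\[
V_{t+1}\ge\Pi_t\Big(V_2-\frac H2\sum_{s=2}^t\frac{\gamma_s}{\Pi_s}\Big).
\]
From $\log(1+u)\ge u-u^2/2$ and $\sum x_s^2<\infty$ we get
\[
\log\Pi_t\ge\theta S_t-C+5\theta\sum_{s=2}^tx_s(\chi_s-\E_s\chi_s).
\]
The last sum is a martingale with variance at most $\sum x_s^2$. By Doob's inequality there is a $c>0$, not depending on $r_2$, such that with probability at least $1/2$ given $\F_2$ we have $\Pi_t\ge ce^{\theta S_t}$ for all $t\ge2$. On that event,
\[
V_{t+1}\ge\Pi_t\big(V_2-H\Sigma(\theta)/(2c)\big).
\]
Now $S_t\to\infty$, because $\Sigma(\theta)<\infty=\sum\gamma_t$. Also $V_2$ exceeds any given number with positive probability, because $\min_jf_j^2$ does. Hence $V_t\to\infty$ with positive probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{poisson}(b)]
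Take $K=y=1$ and $\lambda=1/8$. The function $\phi''/\phi=e^{2f}-3e^f+1$ is at least $-5/4$ everywhere, at least $1/2$ for $|f|\ge2$, and at least $e^{2f}/2$ for $f\ge2$.

Suppose first that $L_t\le\sqrt{\Gamma_t}/100$ for large $t$. Let $\chi_t$ indicate that some sample lies in $(-2,2)$. Then $\hr_2\ge\frac12-2\chi_t$, so $V_{t+1}\ge V_t+\gamma_t(\frac3{16}-\chi_t)$. Moreover $\E_t\chi_t\le2L_t/\sqrt{V_t}$, which is at most $\frac1{16}$ when $V_t\ge(32L_t)^2$. By Doob's inequality there is a $u$, not depending on $r_1$, such that $\sum_{s\le t}\gamma_s(\chi_s-\E_s\chi_s)\le u$ for all $t$ with probability at least $1/2$. Choose $V_1$ so large that $V_1-u+\Gamma_{t-1}/8\ge(32L_t)^2$ for all $t$. On the above event, induction gives $V_t\ge V_1-u+\Gamma_{t-1}/8\to\infty$.

Now let $\gamma_t=\gamma/t$ and $r_1=(0,1)$. By Lemma~\ref{path}, $|m_t|\le z\sqrt{V_t}$ for an absolute constant $z$. Each sample therefore exceeds $\sqrt{V_t}$ with probability at least some fixed $p\in(0,1)$. If $L_t\le\log t/(2\log(1/p))$, all samples do so with conditional probability at least $t^{-1/2}$.

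A step lowers $V_t$ by at most $\gamma_t$, and admissibility gives $\gamma<1$. The total decrease over a block $2^k\le t<2^{k+1}$ is thus at most 1. Suppose $k$ is large and $V_{2^k}\ge k^2+1$, so that $V_t\ge k^2$ throughout the block. With conditional probability at least $1-\exp(-2^{(k-1)/2})$, some step of the block has all its samples above $k$. That step raises $V_t$ by at least $\gamma2^{-k-4}e^{2k}$, and so $V_{2^{k+1}}\ge(k+1)^2+1$. The failure probabilities are summable in $k$. For a fixed large $k$, the event $V_{2^k}\ge k^2+1$ has positive probability because $\hr_2$ is unbounded above. Hence $V_t\to\infty$ with positive probability.
\end{proof}

The word ``whitened'' cannot simply be deleted from Theorem~\ref{poisson}(a). Take $n=2$, $M=K=1$, $y_1=y_2=0$, $\mu_1=m=-\mu_2$ and $v_1=v_2=1$, with full batches and $\gamma_t=\gamma/t$. Suppose $t$ is large, $|m_t|\ge t$, and all samples are within $t/2$ of their means. Then
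\[
|m_{t+1}|\ge\tfrac{\gamma_t}2(e^{|m_t|/2}-1)-|m_t|\ge t+1 .
\]
The condition on the samples fails with probability at most $4L_te^{-t^2/8}$, and $|m_t|\ge t$ has positive probability for each $t\ge2$. So on this model every polynomial schedule diverges with positive probability.

\section{A Finite-Time Bound}\label{sec:finite}

The constant in \eqref{rate} depends on the run. If a small failure probability is acceptable, a standard descent argument gives a deterministic bound, again without $\zeta$.

\begin{proposition}
Suppose Assumption~\ref{ass} holds and $\omega_{t,i}=1/n$. There are $\gamma,C>0$ and $\kappa\in(0,1)$, depending on the model and $r_1$, with the following property. For $\varepsilon,\delta\in(0,\frac12)$, bMC with constant step $\gamma$ and $L\ge C\varepsilon^{-2}\log\frac1{\varepsilon\delta}$ reaches a point with $\|\nabla h\|\le\varepsilon$ within $C\varepsilon^{\kappa-1}$ steps, with probability at least $1-\delta$. For fixed $\delta$, a total of $o(\varepsilon^{-3})$ samples per example therefore suffices.
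\end{proposition}

\begin{proof}
The set $\K=\{h\le h(r_1)\}$ is compact. Choose $\gamma$ so small that a step from $\K$ whose direction has error at most $\|\nabla h\|/4$ stays in $\D$ and lowers $h$ by at least $\gamma\|\nabla h\|^2/2$. We bound the number of consecutive such steps with $\|\nabla h\|>\varepsilon$.

The inequality of \citet{loj} for analytic functions states that each $r^*$ has a neighborhood on which $|h-h(r^*)|\le C\|\nabla h\|^{1+\kappa}$, for some $C$ and $\kappa\in(0,1)$. A finite cover of $\K$ gives a finite set $\mathcal V\subset\mathbb R$ and common constants with $\operatorname{dist}(h,\mathcal V)\le C\|\nabla h\|^{1+\kappa}$ on $\K$. At the steps with $s<\|\nabla h\|\le2s$, the values of $h$ are $\gamma s^2/2$-separated and within $Cs^{1+\kappa}$ of $\mathcal V$. For $s\le\max_\K\|\nabla h\|$ there are thus at most $Cs^{\kappa-1}$ such steps. Summing over $s=2^j\varepsilon$, $j\ge0$, gives $C\varepsilon^{\kappa-1}$.

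On $\K$ each $Z_i$ is bounded below. Hoeffding's inequality for $\hat\Delta$ and $\hat Z$ shows that the error of a direction exceeds $\varepsilon/4$ with probability at most $Ce^{-cL\varepsilon^2}$. A union bound over the steps completes the proof.
\end{proof}

\section{Related Work}

The closest work is \citet{wei}, from which we take the objective, the estimator, Assumption~\ref{ass} and the list of likelihoods. Related predictive objectives are studied by \citet{jankowiak} and \citet{morningstar}, whose concern is the quality of the predictor.

One line of work on biased stochastic gradients is local. \citet[Theorem 2.1]{tadic} bound the limiting gradient norm in terms of the limiting bias, on the event that the iterates remain in a compact set. On that event any $L_t\to\infty$ is enough for bMC. Boundedness can also be enforced by modifying the algorithm \citep{andrieu}. Our theorems decide when it holds for bMC itself, and show that $L_t\to\infty$ does not suffice.

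A second line is global and assumes uniform control of smoothness and bias. \citet{hu} treat conditional stochastic optimization in this way, and \citet{surendran} obtain rates with a bias term like that in \eqref{rate}, including for importance weighted estimators. \citet{karandikar} allow the bias to grow with the gradient norm. These hypotheses fail already in our Gaussian example. For $m=0$ and $V\ge1$ the gradient is bounded, while the bias is at least $cV/L^2-C$. The new ingredients here are the error bound for arbitrarily large variance (Lemma~\ref{wide}), the stability analysis built on it, and the matching divergence results.

Unbounded gradient noise has been handled for the ELBO, where unbiased estimates are available \citep{domke,kim,labarriere}. Compositional methods avoid growing sample sizes by storing a running estimate of each inner expectation \citep{wang,jiang}. These are different algorithms, and the Lipschitz conditions they place on the outer function amount to a lower bound $\zeta$ when that function is the logarithm. \citet{jastrzebski} analyzes adaptive sample sizes for unbiased gradients and tests a log-expectation variant numerically.

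\section{Conclusion}

The paper shows that the sample size bMC needs is set by the stability of the posterior covariance. An exact series test separates the nondecreasing schedules that work on all regular models from those that do not. For steps of order $1/t$ the threshold is $\sqrt{\log t}$, and it becomes $\log t$ for whitened Poisson models. The thresholds are sharp for these classes, though a particular model may need fewer samples. As in the original analysis, the results concern stationarity, fixed hyperparameters, plain gradient steps, and the covariance estimator based on $\phi''$. For an unwhitened sGP with Poisson rate $e^f$, our almost sure result is only the conditional Theorem~\ref{conditional}. Settling that case and allowing learned hyperparameters remain open.

\appendix

\section{Proof of Proposition~\ref{local}: Recurrence Implies Convergence}\label{app:local}

Let $\K_j=\{h\le j\}$ and $\xi_t^0=\xi_t-\E_t\xi_t$. For each integer $j$, consider the series
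\[
\sum\gamma_t\xi_t^0,\qquad\sum\gamma_t\langle\nabla h(r_t),\xi_t^0\rangle,\qquad\sum\gamma_t^2\|\xi_t\|^2,
\]
restricted to the times with $r_t\in\K_j$. The first two are $L^2$-bounded martingales and the third has finite expectation, so almost surely all of them converge. Fix such a run having the properties in the proposition. Let $h_*=\liminf h(r_t)<\infty$ and take $j>h_*+1$.

The lengths of the steps taken from $\K_j$ tend to zero. Late steps therefore stay in a compact neighborhood of $\K_j$, on which the Hessian is bounded. Taylor's formula and Young's inequality give, for large $t$ with $r_t\in\K_j$,
\begin{equation}
h(r_{t+1})\le h(r_t)-\tfrac{\gamma_t}2\|\nabla h(r_t)\|^2+C\gamma_t/L_t^2+\delta_t,\label{descent}
\end{equation}
where $\delta_t=\gamma_t\langle\nabla h(r_t),\xi_t^0\rangle+C\gamma_t^2(1+\|\xi_t\|^2)$. Setting $\delta_t=0$ at other times, the series $\sum\delta_t$ converges.

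By Sard's theorem, the critical values of $h$ on $\K_j$ form a compact null set. So for each $\eta\in(0,1)$ there are $h_*<p<q<h_*+\eta$ such that $\|\nabla h\|$ is bounded away from zero on $h^{-1}[p,q]$. Suppose $h(r_t)>q$ infinitely often. Then there are arbitrarily late $s<u$ with $h(r_s)<p$, $h(r_u)>q$, and $h(r_t)\in[p,q]$ for $s<t<u$. At these intermediate times the gradient term in \eqref{descent} dominates $C\gamma_t/L_t^2$. Summing gives $q-p\le C\gamma_s+\sum_{s\le t<u}\delta_t$. The right side tends to zero, a contradiction. Hence $h(r_t)\to h_*$ and the run eventually stays in $\K_j$. Summing \eqref{descent} now gives \eqref{rate}.

Finally, suppose $\|\nabla h(r_s)\|\ge2g>0$ for infinitely many $s$. For $\tau>0$, let $u$ be the first time with $\sum_{s\le t<u}\gamma_t\ge\tau$. Convergence of the first series gives $\max_{s\le t\le u}\|r_t-r_s\|\le C\tau+o(1)$. For small $\tau$ and large such $s$, the gradient norm thus stays above $g$ on this window. Then \eqref{descent} gives $h(r_u)\le h(r_s)-\tau g^2/2+o(1)$, which contradicts the convergence of $h(r_t)$. \qed

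\section{Proof of Proposition~\ref{lik}: Bounds on the Likelihoods}\label{app:lik}

Each of the five listed likelihoods is positive, bounded, smooth, and unimodal or monotone. It remains to bound $\ell''$. For classification we take the label to be $+1$, by symmetry.

\medskip\noindent{\bf Logistic and Gaussian:} In the first case $0\le\ell''\le1/4$. In the second, $\ell''$ is constant.

\medskip\noindent{\bf Probit:} We have $\ell''(f)=1-\operatorname{Var}(\epsilon\mid\epsilon\le f)\le1$ for a standard normal $\epsilon$, and $\ell''\ge0$ by log-concavity.

\medskip\noindent{\bf Student's $t$:} After an affine change of variable, $\ell''$ is a constant multiple of $(1-x^2)/(1+x^2)^2$.

\medskip\noindent{\bf Softplus rate:} Let $g=\log(1+e^f)$, so that $0\le g''\le g'\le\min\{1,g\}$. Then $\ell''=g''-y\big(g''/g-(g'/g)^2\big)$ has modulus at most $1+y$.

\medskip\noindent{\bf The inequalities:} For a regular likelihood, Taylor's formula gives $\ell(f)\le C(1+f^2)$ and
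\[
0\le\ell\big(f-\ell'(f)/\Lambda\big)\le\ell(f)-\ell'(f)^2/(2\Lambda).
\]
The first two bounds in \eqref{basic} follow. For the Poisson likelihood, $0<\ell''=\ell'+y\le\frac12\ell'^2+y+\frac12$. Also $\ell\ge e^f/2-C$ and $|\ell'|\le e^f+y$, so $|\ell'|\le C(1+\ell)$. In both cases $\phi'=-\ell'\phi$ and $\phi''=(\ell'^2-\ell'')\phi$, so
\[
\phi'^2+\phi''^2\le C\phi\,e^{-\ell}(1+\ell)^4\le C\phi .
\]
This is the third bound, and it implies Assumption~\ref{ass}. \qed

\end{document}
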